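# The Kalman–Wasserstein KL Divergence via Straight Particle Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman–Wasserstein KL (KWKL) divergence is a transport-based analog of the Kullback–Leibler divergence that keeps regularized control problems well posed at low noise. Stein, Datar, and Ay obtained its closed form between elliptic distributions by solving a nonlinear boundary value problem for the mean and covariance. We prove the same formula, under the same hypotheses, in less than a page. Each coordinate of a particle moves along a segment on its own clock, and the action becomes one rational integral. The argument also gives the Wasserstein KL formula for arbitrary covariances. We then examine the uniqueness conjecture under which both formulas were stated: it holds among quadratic potentials and fails among smooth ones.

## 1. Introduction

For positive densities $\rho,\nu$ with a sufficiently integrable log-ratio, the Kullback–Leibler (KL) divergence is a time-weighted kinetic energy,

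$$
\mathrm{KL}(\nu\mid\rho)=\int\ln\frac{\nu}{\rho}\,\mathrm d\nu=\int_0^1 t\,\|\dot\rho_t\|_{\rho_t}^2\,\mathrm dt,\qquad \rho_t\propto\rho^{1-t}\nu^{t}, \tag{1}
$$

where speed is measured in the Fisher–Rao metric. Other metrics come with their own curves $\rho_t$, called dual geodesics, and so with their own versions of (1). The Wasserstein metric (Otto, 2001) gives the WKL divergence. The Kalman–Wasserstein metric (Garbuno-Inigo et al., 2020) gives the KWKL divergence.

The main theorem of Stein, Datar, and Ay (2026, Thm. 4.11) evaluates the KWKL divergence between elliptic distributions with commuting covariances. It identifies the divergence, at equal covariances, with covariance inflation, and it supplies the penalty for their control problems. The formula involves matrix logarithms, projections, and pseudoinverses.

Our aim is to derive this formula from one scalar identity. We write down the paths of the particles first, so the boundary conditions hold from the outset. Only the speed along the paths remains to be chosen, and a change of variables removes it from the action.

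### 1.1. Prior Work and Contributions

Divergences of the form (1) were studied by Ay & Amari (2015), and for the Wasserstein metric by Ay (2024). Datar & Ay (2026a;b) computed the WKL divergence between Gaussians, related it to optimal transport, and proved uniqueness of the connecting quadratic potential in that setting.

To our knowledge, the only earlier proof of the KWKL formula is in (Stein et al., 2026, Sec. A.6). It builds on a dissipation identity, a closure lemma for the moments, and a formula for the potential energy. It then solves a Riccati equation for the variances, solves the equation for the means, inverts both solutions to find the potential, and integrates the potential energy in time. Equal and unequal variances are treated separately in the last three of these steps.

We keep two ideas from that proof: quadratic potentials and a common eigenbasis. Our other ingredients are classical, namely displacement interpolation (McCann, 1997) and separation of variables. We make three contributions.

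1. We give a short proof of the KWKL formula (Theorem 3.3). The whole argument is in Sections A.1 and A.2. It needs none of the three auxiliary results above and no moment equations. One construction covers equal and unequal variances, and the geodesic exists on $[0,1]$ by definition.

2. We deduce the WKL formula for arbitrary covariances from the same scalar identity (Theorem 3.4).

3. We show that the standing uniqueness assumption of Stein et al. is true for quadratic potentials (Proposition 3.6). For general smooth potentials, both the assumption and the formulas can fail (Proposition 3.7). The proof in item 1 does not use these two results.

Notation is collected at the start of the appendix.

## 2. Dual Geodesics and Their Divergences

In this section, we recall the definitions of Stein et al. (2026) for the two geometries considered here. Fix $\lambda>0$. For a smooth positive probability density $\rho$ on $\mathbb R^d$ with finite covariance $\mathbb V[\rho]$, set

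$$
H^{\mathrm O}(\rho):=I,\qquad H^{\mathrm{KW}}(\rho):=\mathbb V[\rho]+\lambda I .
$$

Curves of such densities are taken to be weakly continuous, with continuous mean and covariance.

**Definition 2.1** ($G$-dual geodesic and $G$-divergence). Let $G\in\{\mathrm O,\mathrm{KW}\}$. A curve $(\rho_t)_{t\in[0,1]}$ is a *$G$-dual geodesic* with time-independent *potential* $f\in\mathcal C^\infty(\mathbb R^d)$ if

$$
\partial_t\rho_t+\nabla\cdot\big(\rho_t\,H^G(\rho_t)\nabla f\big)=0 \tag{2}
$$

in the sense of distributions. Its *action* is

$$
\mathcal A:=\int_0^1 t\;\mathbb E_{\rho_t}\big[\nabla f^{\mathsf T}H^G(\rho_t)\nabla f\big]\,\mathrm dt. \tag{3}
$$

The *$G$-divergence* $D^G(\rho\mid\nu)$ is the infimum of $\mathcal A$ over the $G$-dual geodesics from $\rho$ to $\nu$. We write $D^G_{\mathrm{quad}}$ for the infimum over those whose potential is *quadratic*, that is, a polynomial of degree at most two. ⋄

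The closed forms in (Stein et al., 2026, Sec. 4.1) are stated under a standing assumption, posed there as a conjecture for elliptic distributions with a common generator:

$$
\text{the $G$-dual geodesic from $\rho$ to $\nu$ is unique.} \tag{U}
$$

**Remark 2.2** (Particle interpretation). Let $t\mapsto X_t$ be a $\mathcal C^1$ curve in $L^2$ of random vectors with smooth positive densities $\rho_t$, and suppose that

$$
\dot X_t=H^G(\rho_t)\nabla f(X_t). \tag{4}
$$

Differentiating $\mathbb E[\psi(X_t)]$ for a test function $\psi$ gives (2). Thus $(\rho_t)$ is a $G$-dual geodesic, and its action is $\int_0^1t\,\mathbb E[\nabla f(X_t)^{\mathsf T}\dot X_t]\,\mathrm dt$.

## 3. Explicit Expressions from Straight Particle Paths

We begin on the real line. As a point moves from $m_0+\sigma_0z$ to $m_1+\sigma_1z$, a suitable affine function of its position equals its total displacement times a factor independent of $z$. We take a multiple of this function as $f'$. A single change of time then makes all points solve the equation of motion at once.

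**Lemma 3.1** (Action along a segment). *Let $Z$ be a real random variable with mean $0$ and variance $1$, and let $h\colon(0,\infty)\to(0,\infty)$ be smooth. Given $m_0,m_1\in\mathbb R$ and $\sigma_0,\sigma_1>0$, put*

$$
\Delta m:=m_1-m_0,\quad \Delta\sigma:=\sigma_1-\sigma_0,\quad m_u:=m_0+u\,\Delta m,\quad \sigma_u:=\sigma_0+u\,\Delta\sigma .
$$

*There are an increasing diffeomorphism $t\mapsto u(t)$ of $[0,1]$ and a quadratic $f$ such that $X_t:=m_{u(t)}+\sigma_{u(t)}Z$ solves $\dot X_t=h(\mathbb V[X_t])f'(X_t)$ and*

$$
\boxed{\;\int_0^1t\,\mathbb E\big[f'(X_t)\dot X_t\big]\,\mathrm dt=J\cdot\big((\Delta m)^2+(\Delta\sigma)^2\big),\;} \tag{5}
$$

*where*

$$
J=\begin{cases}\dfrac1{2h(\sigma_0^2)}, & \text{if }\Delta\sigma=0,\\[2ex] \dfrac1{4(\Delta\sigma)^2}\displaystyle\int_{\sigma_0^2}^{\sigma_1^2}\frac{\sigma_1^2-q}{q\,h(q)}\,\mathrm dq, & \text{otherwise.}\end{cases} \tag{6}
$$

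*Proof.* See Section A.1. ∎

### 3.1. The KWKL and WKL Divergences Between Elliptic Distributions

**Definition 3.2** (Elliptic distribution). Let $g\colon[0,\infty)\to(0,\infty)$ be smooth and such that $g(\|\cdot\|^2)$ is a probability density on $\mathbb R^d$ with finite second moment. For $m\in\mathbb R^d$ and $\Sigma\succ0$, the distribution $E(m,\Sigma,g)$ has density $\det(\Sigma)^{-1/2}g\big((x-m)^{\mathsf T}\Sigma^{-1}(x-m)\big)$. ⋄

By a change of variables, an invertible map $x\mapsto Lx+a$ sends $E(m,\Sigma,g)$ to $E(Lm+a,L\Sigma L^{\mathsf T},g)$. By orthogonal invariance, $E(0,I,g)$ has mean zero and covariance $\kappa_gI$ for some $\kappa_g>0$. Hence $E(m,\Sigma,g)$ has mean $m$ and covariance $\kappa_g\Sigma$.

**Theorem 3.3** (KWKL divergence; Stein et al., 2026, Thm. 4.11). *Suppose that $\rho\sim E(m_0,\Sigma_0,g)$ and $\nu\sim E(m_1,\Sigma_1,g)$ with $\Sigma_0,\Sigma_1$ simultaneously diagonalizable. Write $\Delta m:=m_1-m_0$, $\Delta\Sigma:=\Sigma_1-\Sigma_0$, $P:=\Delta\Sigma(\Delta\Sigma)^\dagger$, $\Sigma_{\ell,\lambda}:=\kappa_g\Sigma_\ell+\lambda I$, and*

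$$
\Xi:=\Sigma_1\ln\big(\Sigma_1\Sigma_0^{-1}\big)+\frac1{\kappa_g}\Sigma_{1,\lambda}\ln\big(\Sigma_{0,\lambda}\Sigma_{1,\lambda}^{-1}\big).
$$

*There is a KW-dual geodesic from $\rho$ to $\nu$ inside $E(\cdot,\cdot,g)$, with quadratic potential, whose action is*

$$
\begin{aligned}
\frac{\kappa_g}{4\lambda}\operatorname{tr}(\Xi)&+\frac12\Delta m^{\mathsf T}\Delta\Sigma^\perp\Sigma_{0,\lambda}^{-1}\Delta\Sigma^\perp\Delta m\\
&+\frac1{4\lambda}\Delta m^{\mathsf T}P\,\Xi\,P\Big(\big(\sqrt{\Sigma_1}-\sqrt{\Sigma_0}\big)^\dagger\Big)^2\Delta m .
\end{aligned} \tag{7}
$$

*In particular, $D^{\mathrm{KW}}(\rho\mid\nu)$ equals (7) under* (U).

*Proof.* See Section A.2. ∎

For the Wasserstein metric, correlations between coordinates do not enter (4). The lemma therefore applies without a commutativity assumption.

**Theorem 3.4** (WKL divergence; Datar & Ay, 2026a; Stein et al., 2026, Thm. 4.10). *For any $\rho\sim E(m_0,\Sigma_0,g)$ and $\nu\sim E(m_1,\Sigma_1,g)$, put*

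$$
R:=\Sigma_0^{-\frac12}\big(\Sigma_0^{\frac12}\Sigma_1\Sigma_0^{\frac12}\big)^{\frac12}\Sigma_0^{-\frac12},\qquad Q:=(R-I)^\dagger\big(R^2\ln(R^2)-R^2+I\big)(R-I)^\dagger .
$$

*There is an O-dual geodesic from $\rho$ to $\nu$, with quadratic potential, whose action is*

$$
\frac{\kappa_g}4\operatorname{tr}\big(\Sigma_0-\Sigma_1+\Sigma_0R^2\ln(R^2)\big)+\frac14\Delta m^{\mathsf T}\big(Q+2\ln(R)^\perp\big)\Delta m. \tag{8}
$$

*In particular, $D^{\mathrm O}(\rho\mid\nu)$ equals (8) under* (U). *If $\Sigma_0$ and $\Sigma_1$ commute, the first term is $\frac{\kappa_g}4\|\sqrt Q(\sqrt{\Sigma_1}-\sqrt{\Sigma_0})\|_F^2$.*

*Proof.* See Section A.3. ∎

**Remark 3.5** (Weighted Wasserstein distances). In the coordinates used in the proofs, both (7) and (8) read $\sum_iJ_i\big((\Delta m_i)^2+(\Delta\sigma_i)^2\big)$. Without the weights $J_i$, this sum is the squared Wasserstein-2 distance (Gelbrich, 1990). Each weight is a smooth positive function of two standard deviations, by (11) below. The projections and pseudoinverses only record the removable singularity in (6).

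### 3.2. The Uniqueness Assumption

If we restrict to quadratic potentials, as Datar & Ay (2026b) do on the Gaussian manifold, then (U) can be dropped.

**Proposition 3.6** (Uniqueness among quadratic potentials). *For $G\in\{\mathrm O,\mathrm{KW}\}$, any two densities are joined by at most one $G$-dual geodesic with quadratic potential. Consequently, in the settings of Theorems 3.3 and 3.4, $D^{\mathrm{KW}}_{\mathrm{quad}}$ equals (7) and $D^{\mathrm O}_{\mathrm{quad}}$ equals (8), without assuming* (U).

*Proof.* See Section A.4. ∎

Autonomous vector fields that realize a given transport on the line are in general not unique (De Nitti & Fernández-Real, 2024, Rem. 1.1). This freedom persists for the Kalman–Wasserstein metric, and it can be used to lower the action.

**Proposition 3.7** (Failure among smooth potentials). *Let $\rho=\mathcal N(0,1)$ and $\nu=\mathcal N(2\pi,1)$. For $G\in\{\mathrm O,\mathrm{KW}\}$ and every $\lambda>0$,*

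$$
D^G(\rho\mid\nu)<D^G_{\mathrm{quad}}(\rho\mid\nu).
$$

*In particular,* (U) *is false for this pair.*

*Proof.* See Section A.5. ∎

Thus the formulas do not hold in general for the unrestricted infimum. As unconditional statements, they describe $D^G_{\mathrm{quad}}$.

## 4. Consequences for Divergence-Regularized Control

For completeness, we recover the control result that rests on these formulas. Here and in Appendix B, the letters $A,B,P,Q,R$ have their usual meaning in linear–quadratic control. Let

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\sim\mathcal N(0,\Sigma_w)\ \text{i.i.d.},
$$

with $(A,B)$ stabilizable, $B$ of full column rank, and $\Sigma_w\succ0$. Costs are discounted by $\gamma\in(0,1)$. The stage cost is $\frac12x_t^{\mathsf T}Qx_t$, with $Q\succ0$, plus a divergence between $\mathcal N(Ax_t+Bu_t,\Sigma_w)$ and $\mathcal N(Ax_t,\Sigma_w)$.

These two laws have the same covariance, so only the first case of (6) occurs. For $\mathrm{KL}$, $D^{\mathrm O}_{\mathrm{quad}}$, and $D^{\mathrm{KW}}_{\mathrm{quad}}$, the penalty is $\frac12u_t^{\mathsf T}R_\circ u_t$ with, respectively,

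$$
R_{\mathrm{FR}}=B^{\mathsf T}\Sigma_w^{-1}B,\qquad R_{\mathrm O}=B^{\mathsf T}B,\qquad R_{\mathrm{KW}}=B^{\mathsf T}(\Sigma_w+\lambda I)^{-1}B .
$$

**Corollary 4.1** (Optimal gains; Stein et al., 2026, Cor. 5.1). *The optimal feedback is $u_t=F_\circ x_t$ with*

$$
F_\circ=-\gamma\big(R_\circ+\gamma B^{\mathsf T}P_\circ B\big)^{-1}B^{\mathsf T}P_\circ A, \tag{9}
$$

*where $P_\circ\succ0$ solves the Riccati equation (13) for $R=R_\circ$. Let $\Sigma_w=\eta I$ and $\lambda=1$. Then:*

1. *$F_{\mathrm{KW}}\to F_{\mathrm O}$ as $\eta\searrow0$. The gain $F_{\mathrm O}$ is independent of the noise and in general nonzero.*
2. *$\|F_{\mathrm{KW}}-F_{\mathrm{FR}}\|\to0$ as $\eta\to\infty$.*
3. *If $\sqrt\gamma A$ has spectral radius below one, then $F_{\mathrm{FR}}\to0$ as $\eta\searrow0$.*

*Proof.* See Appendix B. ∎

## 5. Conclusions and Future Work

The geodesics behind the KWKL and WKL formulas are displacement interpolations in which each coordinate runs on its own clock. This reduces both formulas to the scalar identity (5). Since $h$ is arbitrary in Lemma 3.1, the same proof applies to any metric with $H(\rho)=h(\mathbb V[\rho])$ when the covariances commute. The resulting control penalties $B^{\mathsf T}h(\Sigma_w)^{-1}B$ could be compared with additive covariance inflation in future work.

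## Impact Statement

This work concerns mathematical proofs, and we foresee no specific societal consequences.

## Appendix

**Notation.** For a symmetric matrix $M$, we write $M\succ0$ if it is positive definite, $M^\dagger$ for its pseudoinverse, and $M^\perp:=I-MM^\dagger$ for the projection onto its kernel. The Frobenius norm is $\|\cdot\|_F$. The symbol $\mathbb V$ stands for variance or covariance, and a dot for differentiation in $t$.

**Structure of the appendix.** Sections A.1 and A.2 form the complete proof of the main theorem. Section A.3 treats the WKL divergence, and Sections A.4 and A.5 treat assumption (U). Appendix B proves the control corollary, and Appendix C lists what remains open.

## A. Proofs

### A.1. Proof of Lemma 3.1

Set

$$
\theta(u):=\int_0^u\frac{\mathrm dv}{\sigma_v\,h(\sigma_v^2)},\qquad k:=\theta(1).
$$

Since $\theta'>0$, the equation $\theta(u(t))=kt$ defines an increasing diffeomorphism of $[0,1]$, with $\dot u=k\sigma_uh(\sigma_u^2)$. Choose $f$ with

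$$
f'(x)=k\big(\sigma_0\,\Delta m+\Delta\sigma\,(x-m_0)\big).
$$

Let $V:=\Delta m+\Delta\sigma\,Z$. Inserting $X_t=m_0+u\,\Delta m+\sigma_uZ$ gives

$$
f'(X_t)=k\sigma_uV,\qquad \dot X_t=\dot u\,V=h(\sigma_u^2)f'(X_t). \tag{10}
$$

As $\mathbb V[X_t]=\sigma_u^2$, this is the required equation of motion. By (10) and $kt=\theta(u)$,

$$
\int_0^1t\,\mathbb E\big[f'(X_t)\dot X_t\big]\,\mathrm dt=\mathbb E[V^2]\int_0^1kt\,\sigma_u\,\dot u\,\mathrm dt=\mathbb E[V^2]\underbrace{\int_0^1\theta(u)\,\sigma_u\,\mathrm du}_{=:J}, \tag{11}
$$

and $\mathbb E[V^2]=(\Delta m)^2+(\Delta\sigma)^2$.

If $\Delta\sigma=0$, then $\theta(u)\sigma_u=u/h(\sigma_0^2)$, so $J=1/(2h(\sigma_0^2))$. Otherwise, integrate by parts and substitute $q=\sigma_u^2$:

$$
J=\int_0^1\frac{\sigma_1^2-\sigma_u^2}{2\Delta\sigma}\,\frac{\mathrm du}{\sigma_uh(\sigma_u^2)}=\frac1{4(\Delta\sigma)^2}\int_{\sigma_0^2}^{\sigma_1^2}\frac{\sigma_1^2-q}{q\,h(q)}\,\mathrm dq. \qquad∎
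$$

### A.2. Proof of the KWKL formula in Theorem 3.3

1. *The geodesic.* The symmetric matrices $\Sigma_0,\Sigma_1$ commute, so we may use orthonormal coordinates in which $\kappa_g\Sigma_\ell=\operatorname{diag}(\sigma_{\ell,i}^2)$ for $\ell=0,1$. Let $Z\sim E(0,\kappa_g^{-1}I,g)$, which has mean $0$ and covariance $I$. Apply Lemma 3.1 to each $Z_i$, with endpoints $(m_{\ell,i},\sigma_{\ell,i})$ and $h(q)=q+\lambda$, to obtain $X_{t,i}$, $f_i$, and $J_i$.

   The vector $X_t$ is an affine image of $Z$ with positive diagonal linear part. Hence its law lies in $E(\cdot,\cdot,g)$, its covariance is diagonal, $X_0\sim\rho$, and $X_1\sim\nu$. The $d$ scalar equations of motion are therefore exactly (4) for $f(x):=\sum_if_i(x_i)$. By Remark 2.2 and (5), we have a KW-dual geodesic with action

   $$
   \sum_{i=1}^dJ_i\big((\Delta m_i)^2+(\Delta\sigma_i)^2\big).
   $$

2. *The weights.* Fix $i$ and write $c_\ell:=\sigma_{\ell,i}^2$. Then

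   $$
   \int_{c_0}^{c_1}\frac{c_1-q}{q(q+\lambda)}\,\mathrm dq=\frac1\lambda\int_{c_0}^{c_1}\Big(\frac{c_1}q-\frac{c_1+\lambda}{q+\lambda}\Big)\mathrm dq=\frac{\kappa_g}\lambda\,\Xi_{ii}.
   $$

   Since $(\Delta\sigma_i)^2=\kappa_g(\sqrt{\Sigma_1}-\sqrt{\Sigma_0})_{ii}^2$, formula (6) shows that the $i$-th summand is

   $$
   \frac{\kappa_g\Xi_{ii}}{4\lambda}+\frac{\Xi_{ii}\,(\Delta m_i)^2}{4\lambda\,(\sqrt{\Sigma_1}-\sqrt{\Sigma_0})_{ii}^2}\quad\text{if }c_0\ne c_1,\qquad\frac{(\Delta m_i)^2}{2(c_0+\lambda)}\quad\text{if }c_0=c_1 .
   $$

   The matrices $P$ and $\Delta\Sigma^\perp$ project onto the coordinates of the first and second kind, respectively, and $\Xi_{ii}=0$ for the second kind. Summing over $i$ gives (7). ∎

### A.3. Proof of Theorem 3.4

Use orthonormal coordinates in which $R=\operatorname{diag}(r_i)$. Take $X_0\sim\rho$ and set

$$
\sigma_{0,i}^2:=\kappa_g(\Sigma_0)_{ii},\qquad\sigma_{1,i}:=r_i\sigma_{0,i},\qquad Z_i:=(X_{0,i}-m_{0,i})/\sigma_{0,i}.
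$$

Apply Lemma 3.1 to each $Z_i$ with $h\equiv1$. The resulting $X_t$ is an invertible affine image of $X_0$ and solves (4) for $G=\mathrm O$ and $f(x)=\sum_if_i(x_i)$. Moreover, $X_1=m_1+R(X_0-m_0)\sim\nu$, because $R\Sigma_0R=\Sigma_1$.

The integral in (6) equals $\sigma_{0,i}^2\big(r_i^2\ln(r_i^2)-r_i^2+1\big)$. Therefore $\operatorname{diag}(J_i)=\frac14\big(Q+2\ln(R)^\perp\big)$ and

$$
\sum_iJ_i(\Delta\sigma_i)^2=\frac{\kappa_g}4\operatorname{tr}\Big(\Sigma_0\big(R^2\ln(R^2)-R^2+I\big)\Big).
$$

Since $\operatorname{tr}(\Sigma_0R^2)=\operatorname{tr}(\Sigma_1)$, summing (5) gives (8). In the commuting case, choose the coordinates to diagonalize $\Sigma_0$ and $\Sigma_1$ as well. The last sum is then $\frac{\kappa_g}4\sum_iQ_{ii}(\sqrt{\Sigma_1}-\sqrt{\Sigma_0})_{ii}^2$. ∎

### A.4. Proof of Proposition 3.6

We use the method of characteristics in the following form (Ambrosio et al., 2008, Prop. 8.1.8). Suppose that a weakly continuous curve of probability measures solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$. Suppose also that $v_t$ is locally bounded and locally Lipschitz, uniformly in $t$, and that $\int_0^1\mathbb E_{\rho_t}\|v_t\|\,\mathrm dt<\infty$. Then $\rho_t$ is the image of $\rho_0$ under the flow of $v_t$.

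This applies to a dual geodesic with potential $\frac12x^{\mathsf T}Bx+b^{\mathsf T}x$, where $B$ is symmetric. With $H_t:=H^G(\rho_t)$, its mean $\mu_t$ and covariance $C_t\succ0$ thus satisfy

$$
\dot\mu_t=H_t(B\mu_t+b),\qquad\dot C_t=H_tBC_t+C_tBH_t. \tag{12}
$$

1. *The endpoints determine $B$ and $H_t$.* For $G=\mathrm O$, we have $C_t=e^{tB}C_0e^{tB}$. For $G=\mathrm{KW}$, we borrow a substitution from (Stein et al., 2026, Sec. A.6). The matrix $N_t:=I+\lambda C_t^{-1}$ solves $\dot N_t=-\lambda(N_tB+BN_t)$, so $N_t=e^{-\lambda tB}N_0e^{-\lambda tB}$.

   For $M_0,M_1\succ0$, the equation $SM_0S=M_1$ has only one solution $S\succ0$, since $M_0^{1/2}SM_0^{1/2}$ must be the positive square root of $M_0^{1/2}M_1M_0^{1/2}$. In both geometries, $C_0$ and $C_1$ therefore determine $B$, and with it all $C_t$ and $H_t$.

2. *The endpoints determine $b$.* Suppose that $b$ and $\tilde b$ both work, and put $p(x):=\frac12x^{\mathsf T}Bx+(b-\tilde b)^{\mathsf T}x$. By (12), the difference $\delta_t$ of the two means solves $\dot\delta_t=H_t\nabla p(\delta_t)$ with $\delta_0=\delta_1=0$. Hence

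   $$
   0=p(\delta_1)-p(\delta_0)=\int_0^1\nabla p(\delta_t)^{\mathsf T}H_t\nabla p(\delta_t)\,\mathrm dt .
   $$

   Since $H_t\succ0$, continuity gives $b-\tilde b=\nabla p(\delta_0)=0$.

The endpoints thus determine the velocity field, and hence the geodesic. ∎

### A.5. Proof of Proposition 3.7

Let $h(q)=q+\lambda$ for $G=\mathrm{KW}$ and $h\equiv1$ for $G=\mathrm O$. By Proposition 3.6, $D^G_{\mathrm{quad}}(\rho\mid\nu)=2\pi^2/h(1)$.

1. *A family of geodesics.* For $|\varepsilon|<1$, let $\Phi_s$ be the flow of

   $$
   w(x):=\frac{1+\varepsilon\sin x}{\sqrt{1-\varepsilon^2}} .
   $$

   Each $\Phi_s$ is a smooth diffeomorphism of $\mathbb R$ at bounded distance from the identity. Since $\int_x^{x+2\pi}\mathrm dy/w(y)=2\pi$, we have $\Phi_{2\pi}(x)=x+2\pi$. For $Z\sim\mathcal N(0,1)$, set

   $$
   c(s):=\mathbb V[\Phi_s(Z)],\qquad\theta(s):=\int_0^s\frac{\mathrm dr}{h(c(r))},\qquad k:=\theta(2\pi),
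   $$

   and define $s(t)$ by $\theta(s(t))=kt$. Then $X_t:=\Phi_{s(t)}(Z)$ solves (4) with $f'=kw$, and its laws join $\rho$ to $\nu$. Changing variables as in (11), the action is

   $$
   \mathcal A_\varepsilon=\int_0^{2\pi}\theta(s)\,\mathbb E\big[w(\Phi_s(Z))^2\big]\,\mathrm ds .
   $$

2. *First-order expansion.* The following error terms are uniform in $x\in\mathbb R$ and $s\in[0,2\pi]$. From $\Phi_s(x)=x+s+O(\varepsilon)$ we obtain $w(\Phi_s(x))=1+\varepsilon\sin(x+s)+O(\varepsilon^2)$. Integrating in $s$ gives

   $$
   \Phi_s(x)=x+s+\varepsilon\big(\cos x-\cos(x+s)\big)+O(\varepsilon^2).
   $$

   Let $a:=\mathbb E[\cos Z]=\mathbb E[Z\sin Z]=e^{-1/2}$. Then both $c(s)$ and $\mathbb E[w(\Phi_s(Z))^2]$ equal $1+2a\varepsilon\sin s+O(\varepsilon^2)$. Consequently,

   $$
   \theta(s)=\frac s{h(1)}-\frac{2a\varepsilon\,h'(1)}{h(1)^2}(1-\cos s)+O(\varepsilon^2).
   $$

   Using $\int_0^{2\pi}s\sin s\,\mathrm ds=-2\pi$, we find

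   $$
   \mathcal A_\varepsilon=\frac{2\pi^2}{h(1)}-4\pi a\Big(\frac1{h(1)}+\frac{h'(1)}{h(1)^2}\Big)\varepsilon+O(\varepsilon^2).
   $$

   Since $h'(1)\ge0$, this is below $2\pi^2/h(1)$ for small $\varepsilon>0$. ∎

## B. Discounted Linear–Quadratic Control

We use the following classical result (Anderson & Moore, 2007; Bertsekas, 2011). If $(A,B)$ is stabilizable, $Q,R\succ0$, and $\gamma\in(0,1)$, then

$$
P=Q+\gamma A^{\mathsf T}PA-\gamma^2A^{\mathsf T}PB\big(R+\gamma B^{\mathsf T}PB\big)^{-1}B^{\mathsf T}PA \tag{13}
$$

has a unique positive semidefinite solution. The number $x^{\mathsf T}Px$ is the minimum of $\sum_t\gamma^t(x_t^{\mathsf T}Qx_t+u_t^{\mathsf T}Ru_t)$ for the noise-free system started at $x$. The associated gain (9) is optimal both without noise and with additive centered i.i.d. noise of finite variance.

*Proof of Corollary 4.1.* Only the limits remain to be shown. For $r>0$, let $P(r)$ and $F(r)$ correspond to $R=rB^{\mathsf T}B$. Then

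$$
F_{\mathrm{FR}}=F(1/\eta),\qquad F_{\mathrm O}=F(1),\qquad F_{\mathrm{KW}}=F\big(1/(1+\eta)\big).
$$

The function $r\mapsto x^{\mathsf T}P(r)x$ is an infimum of nondecreasing affine functions and is at least $x^{\mathsf T}Qx$. It is thus concave and nondecreasing. By polarization, $P$ is continuous on $(0,\infty)$ and has a limit $P(0+)\succeq Q\succ0$. Since $B$ has full column rank, $F$ extends continuously to $[0,\infty)$. This proves the limits in items 1 and 2. By (9), $F_{\mathrm O}\ne0$ when, for example, $B=I$ and $A\ne0$.

In item 3, the zero control gives $P(r)\preceq\sum_t\gamma^t(A^t)^{\mathsf T}QA^t$. This bound is finite and independent of $r$, so $F(r)=O(1/r)$ as $r\to\infty$. ∎

## C. Further Directions and Limitations

Section A.2 needs the covariance to stay diagonal along the curve, which is where the commutativity hypothesis of Theorem 3.3 enters. For noncommuting Gaussian covariances, Stein et al. (2026, Sec. A.6) give a separate expression in terms of a fundamental matrix. Proposition 3.6 applies to that case, but we do not obtain a closed form for it.

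We also do not know the value of the unrestricted infimum in Proposition 3.7, or for which pairs of elliptic distributions $D^G$ and $D^G_{\mathrm{quad}}$ agree.
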